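# On the Limits of Jacobian-Based Generalization Bounds: Orthogonal and Gaussian Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Li, Lu, Wang, Haupt and Zhao replaces the product of spectral norms of a deep ReLU network by the largest Jacobian norm over the hypothesis class. This factor is expected to be polynomial in the depth $D$ for networks trained from a random initialization. We study it on the class of all networks within spectral distance $\tau$ of the initialization.

For the orthogonal looks-linear initialization, we prove that the Jacobian factor grows at rate $\sqrt\tau$ per layer, up to logarithms, while the Rademacher complexity grows at rate $\tau$. The factor is therefore polynomial up to radius about $D^{-2}$ and no further. At radius $1/D$ the bound is loose by $\exp(\Omega(\sqrt D))$.

For the Gaussian (He) initialization, the factor is $O(\sqrt D)$ up to radius about $D^{-3}$, which improves the known radius $D^{-9/2}$. It is superpolynomial beyond about $D^{-21/8}$, so Gaussian initialization is provably the less stable of the two. All results hold at polynomial width.

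## 1 Introduction

We aim to find out how much is gained by measuring the capacity of a deep network through its Jacobians. The margin bounds of [3, 13] contain the product of the spectral norms of the layers, which is exponential in the depth already at initialization. For networks of depth $D$, width $p$ and rank $r$, Li et al. [11] instead bound the empirical Rademacher complexity (ERC) on $m$ inputs of norm at most $R$ by

$$
O\left(\frac{R\,B^{\rm Jac}_{1:D}\sqrt{Dpr\log C^{\rm Net}}}{\gamma\sqrt m}\right). \tag{1}
$$

Here $\gamma$ is the margin, $B^{\rm Jac}_{i:j}$ bounds the Jacobian from layer $i$ to layer $j$, and $C^{\rm Net}$ is proportional to $\max_d B^{\rm Jac}_{1:d-1}B^{\rm Jac}_{d+1:D}$.

On the basis of experiments, they argue that $B^{\rm Jac}$ is a low degree polynomial in $D$ for networks trained from random weights. However, $B^{\rm Jac}$ is a supremum over the weights in the class, and they point out that experiments cannot evaluate such a supremum. We study it on the usual class in the analysis of training from random weights, a ball around the initialization [1, 6]. We ask two questions.

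- (Q1) ***How large can the ball be before the Jacobian factor stops being polynomial in the depth?***
- (Q2) ***Beyond that radius, does the capacity explode too, or can (1) be improved?***

For (Q1), the closest result is by Allen-Zhu, Li and Song [1, Section 8]. Around Gaussian initialization, they show that all Jacobians are $O(\sqrt D)$ for radii $\tau\lesssim D^{-9/2}\log^{-3}p$. In the other direction, rescaling all weights gives a superpolynomial Jacobian once $\tau\gg (\log D)/D$. We know of no better result on either side. We narrow the range of the critical exponent from $[1,9/2]$ to $[21/8,3]$. For the looks-linear initialization [2, 5], which was designed to make the Jacobians exactly isometric, we prove that the exponent is $2$. Table 1 summarizes these results.

**Table 1.** Radii for the Jacobian factor, ignoring logarithms.

| Initialization | Source | Polynomial below | Superpolynomial above |
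|---|---|---|---|
| Gaussian | [1], and rescaling | $D^{-9/2}$ | $D^{-1}$ |
| Gaussian | Theorems 2 and 3 | $D^{-3}$ | $D^{-21/8}$ |
| Looks-linear | Theorem 1 | $D^{-2}$ | $D^{-2}$ |

For (Q2), the looks-linear ball separates three growth rates per layer. The product of norms grows at rate $\Theta(1)$, the Jacobian factor at rate $\tilde\Theta(\sqrt\tau)$, and the worst-case ERC at rate $\Theta(\tau)$. So (1) is exponentially better than the norm based bounds, and it can itself be improved exponentially.

Other work on Jacobians of random networks keeps the weights at their initial values. This includes the spectrum at one input [14, 8] and the supremum over inputs [7]. An advantage of orthogonal over Gaussian initialization was proved for optimizing linear networks in [10]. The bounds of [12, 16] involve only the Jacobians of the learned network, at the price of pre-activation margins or smooth activations. Our upper bounds develop the counting of sign changes and the sparse vector estimates of [1]. We count over all layers jointly, which lets us use cancellation between layers.

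**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_U$ for the orthogonal projection onto $U$. For index sets $A,B$, the symbols $v_A$, $Q_A$ and $K_{A,B}$ denote a subvector, a set of rows and a submatrix. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Preliminaries

Let $\sigma$ be the ReLU and $D\ge2$. For weights $\mathcal W=(W_1,\dots,W_D)$ and an input $h_0=x$, put

$$
g_d=W_dh_{d-1},\qquad h_d=\sigma(g_d),\qquad S_d={\rm diag}(\mathbf 1\{g_d>0\}).
$$

The output is $f(\mathcal W,x)=h_D$. We call the diagonal entries of $S_d$ the *gates*. Given an initialization $\mathcal W^0$, define

$$
\mathcal B_\tau=\Big\{\mathcal W:\max_d\|W_d-W_d^0\|\le\tau\Big\},\qquad
B^{\rm Jac}_{i:j}(\tau,x)=\sup_{\mathcal W\in\mathcal B_\tau}\|S_jW_j\cdots S_iW_i\|.
$$

These are the smallest constants that can be used when (1) is applied to $\mathcal B_\tau$. For a loss $\ell$ that is $1/\gamma$-Lipschitz in its first argument, the ERC is

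$$
\mathcal R_m(\mathcal B_\tau)=\mathbb E_{\epsilon\in\{\pm1\}^m}\sup_{\mathcal W\in\mathcal B_\tau}\frac1m\sum_{i=1}^m\epsilon_i\,\ell(f(\mathcal W,x_i),y_i).
$$

We consider two initializations.

**Looks-linear [2, 5].** Let $p=2n$, $x\in\mathbb R^n$ and $L=[I_n,-I_n]$. Set $L_0=I_n$ and $L_d=L$ for $d\ge1$. With independent Haar orthogonal $n\times n$ matrices $O_d$, take $W_d^0=L^\top O_dL_{d-1}$. For every $w\in\mathbb R^n$,

$$
L\sigma(L^\top w)=w,\qquad \|\sigma(L^\top w)\|=\|w\|. \tag{2}
$$

Thus $Lf(\mathcal W^0,x)=O_D\cdots O_1x$, although $\prod_d\|W^0_d\|=2^{D-1/2}$.

**Gaussian [9].** Let $x\in\mathbb R^p$, and let the $W_d^0\in\mathbb R^{p\times p}$ have independent $N(0,2/p)$ entries.

## 3 Jacobian Growth for Orthogonal Initialization

### 3.1 A Square Root Law

Our first theorem determines the growth rate up to logarithms. Appendix A contains the proof.

**Theorem 1.** *Consider the looks-linear initialization, $0<\tau\le c$, and a fixed $x\neq0$.*

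*(i) With probability at least $1-CDe^{-cn\sqrt\tau}$,*
$$B^{\rm Jac}_{1:D}(\tau,x)\ge c\exp\big(cD\sqrt\tau\big).$$

*(ii) If $n\ge C\log(1/\tau)$, then with probability at least $1-CDe^{-cn}$, for all inputs $x'$ and all $i\le j$,*
$$B^{\rm Jac}_{i:j}(\tau,x')\le \exp\big(C(1+D\sqrt\tau)\log^2(1/\tau)\big).$$

*(iii) If $\tau\le cD^{-2}(\log D)^{-3/2}$, then with probability at least $1-Ce^{-cn/\log D}$ we have $B^{\rm Jac}_{i:j}(\tau,x)\le C$ for all $i\le j$.*

The square root arises as follows. Perturbations of size $T^{-2}$ in $T$ consecutive layers can turn the hidden state through an angle $1/T$. This suffices to make $\Omega(n)$ pre-activations vanish in the next $T$ layers. Each such zero lets us double the determinant of the Jacobian, so its norm gains a constant factor every $2T$ layers.

**Remark 1.** The lower bounds in this paper are realized at weights where no pre-activation vanishes, so they concern true derivatives. The perturbations have rank at most three in each layer, so all three theorems also hold for Frobenius balls. They concern the supremum required in (1). We do not claim that gradient descent finds these weights.

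### 3.2 Comparison with the ERC

The capacity of the same ball grows much more slowly. Appendix B contains the proof.

**Corollary 1.** *For the looks-linear initialization, $\tau\le1/8$ and $\|x_i\|\le R$,*
$$\mathcal R_m(\mathcal B_\tau)\le \frac{CR\,e^{3\tau D}Dp}{\gamma\sqrt m}.$$
*If all $\|x_i\|=R$ and $\ell(f,y)=\|f\|/\gamma$, then*
$$\mathcal R_m(\mathcal B_\tau)\ge \frac{cR\big((1+\tau/2)^D-1\big)}{\gamma\sqrt m}.$$

Take $r=p$ in (1). On the event of Theorem 1(i) for one sample point, (1) exceeds the ERC by a factor of at least $cD^{-1/2}\exp(cD\sqrt\tau)$, even without its logarithm. For example, at $\tau=1/D$ the ERC is $O(RDp/(\gamma\sqrt m))$, while $B^{\rm Jac}_{1:D}=\exp(\tilde\Theta(\sqrt D))$. By Theorem 1(ii) and the lower bound in Corollary 1, the exponent $D\sqrt\tau$ of this improvement is the best possible for general Lipschitz losses, up to logarithms.

For bounded losses, [11] removes the leading Jacobian factor and keeps $\log C^{\rm Net}$. That term contains $\log B^{\rm Jac}_{1:D-1}\ge cD\sqrt\tau-C$, so it is not independent of the depth once $\tau\gg D^{-2}$.

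## 4 Exploring Gaussian Initialization

### 4.1 A Larger Stable Ball

At Gaussian initialization the Jacobian norm is already of order $\sqrt D$ [14]. It keeps this order on a larger ball than was known. Appendix C contains the proof.

**Theorem 2.** *Consider the Gaussian initialization and a fixed $x\ne0$. Suppose $p\ge CD^2\log D$ and $\tau\le cD^{-3}(\log D)^{-3/2}$. With probability at least $1-Ce^{-cp/D^2}$,*
$$B^{\rm Jac}_{i:j}(\tau,x)\le C\sqrt D\qquad\text{for all } i\le j.$$

A union bound covers $m$ inputs when $p\ge CD^2\log(Dm)$. On this ball, the polynomial growth proposed in [11] therefore holds.

### 4.2 Earlier Explosion

Appendix D contains the proof of the following lower bound.

**Theorem 3.** *Consider the Gaussian initialization, $0<\tau\le c$, and a fixed $x\neq0$. With probability at least $1-CDe^{-c\tau^3p}$,*
$$B^{\rm Jac}_{1:D}(\tau,x)\ge c\exp\left(\frac{cD\,\tau^{8/21}}{\log^{2/21}(1/\tau)}\right).$$

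Suppose $\tau=D^{-a}$ with $2<a<21/8$, and the width is a large enough polynomial in $D$. Then the Jacobian factor is bounded for the looks-linear initialization and superpolynomial for the Gaussian one.

**Remark 2.** The exponent is $\frac8{21}=\frac47\cdot\frac23$. Radius $\tau$ suffices to make a fraction $\delta\approx\tau^{4/7}$ of the pre-activations vanish. Choosing their gates with the help of a backward pass then gives growth at rate $\delta^{2/3}$. The exponent $2/3$ is tight at the threshold, since the proof of Theorem 2 shows that changing any fraction $cD^{-3/2}/\log D$ of the gates is harmless. We do not close the gap between $21/8$ and $3$.

## A Proof of Theorem 1

The following conventions apply to all three theorems.

- By homogeneity, a fixed input has norm one.
- When we split the layers into blocks, we pad the last block with independent layers and renumber the layers within each block.
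- We assume that all integer parts below are positive, since otherwise the probability bounds are vacuous.
- The unit sphere of $\mathbb R^s$ has a $1/4$-net of size $9^s$. The norm of a bilinear or quadratic form is at most twice its maximum modulus on such nets [15, Section 4.4].

We begin with three lemmas. The first says that gates at zero pre-activations can be chosen freely.

**Lemma 1.** *Let $\mathcal W\in\mathcal B_{\tau/2}$ have $h_d\neq0$ for all $d$. Let $S_d'$ be diagonal $0/1$ matrices that agree with $S_d$ at the nonzero coordinates of $g_d$. Then $B^{\rm Jac}_{1:D}(\tau,x)\ge\|S'_DW_D\cdots S_1'W_1\|$.*

*Proof.* Put $g_d^\varepsilon=g_d+\varepsilon(2S_d'-I)\mathbf 1$, $h_d^\varepsilon=\sigma(g_d^\varepsilon)$, $h_0^\varepsilon=x$, and
$$W_d^\varepsilon=W_d+(g_d^\varepsilon-W_dh_{d-1}^\varepsilon)(h_{d-1}^\varepsilon)^\top/\|h^\varepsilon_{d-1}\|^2.$$
This network has pre-activations $g_d^\varepsilon$ and gates $S_d'$. It tends to $\mathcal W$ as $\varepsilon\downarrow0$. ∎

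**Lemma 2.** *Let $\omega=(\omega_1,\dots,\omega_T)$ consist of independent uniform unit vectors in $\mathbb R^n$.*

*(a) With probability at least $1-2^{-s}$, every set $A$ of $s$ coordinates has $\|\omega_A\|\ge c(s/n)^{3/2}/T$.*

*(b) Let $k\le n/8$, and let $A$ consist of the $k$ coordinates of smallest modulus in each $\omega_d$. With probability at least $1-CTe^{-ck}$, we have $\|\omega_A\|\le C\sqrt T(k/n)^{3/2}$.*

*Proof.* Write $\omega_d=\phi_d/\|\phi_d\|$ with $\phi_d$ standard Gaussian. The norm $\|\phi_d\|$ is independent of $\omega_d$ and is at most $2\sqrt n$ with probability at least $3/4$. Hence any $j$ given coordinates of $\omega$ all have modulus at most $\alpha/\sqrt n$ with probability at most $(3\alpha)^j$.

Take $j=\lceil s/2\rceil$ and $\alpha=s/(24eTn)$. Some $j$ coordinates are this small with probability at most $(3e\alpha Tn/j)^j\le2^{-s}$. Otherwise $\|\omega_A\|\ge\alpha\sqrt{s/(2n)}$, which proves (a).

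For (b), each coordinate of $\phi_d$ has modulus at most $8k/n$ with probability at least $3k/n$. Outside an event of probability $Ce^{-ck}$, there are at least $k$ such coordinates and $\|\phi_d\|\ge\sqrt n/2$. ∎

**Lemma 3.** *Let $U_1,\dots,U_T$ be independent Haar orthogonal matrices on $\mathbb R^n$. For fixed $a,b\in(\mathbb R^n)^T$ of norm at most one, put $Z(a,b)=\sum_{i<d}\langle U_da_d,U_ib_i\rangle$. Then $\mathbb P(|Z(a,b)|>t)\le4e^{-nt^2/8}$ for $0<t\le1$.*

*Proof.* Let $v_d=\sum_{i\le d}U_ib_i$, and stop at the first $d$ with $\|v_d\|>2$. Up to that time, the increment $\langle U_da_d,v_{d-1}\rangle$ is conditionally centered and subgaussian with variance proxy $4\|a_d\|^2/n$. So the stopped sum exceeds $t$ in modulus with probability at most $2e^{-nt^2/8}$. If stopping occurs, expanding $\|v_d\|^2$ shows that the stopped version of $Z(b,b)$ exceeds $1$. The same estimate bounds the probability of this event. ∎

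### A.1 The lower bound

Let $T=\lceil\tau^{-1/2}\rceil$ and $k=\lfloor\kappa n/T\rfloor$, where $\kappa$ is a small constant. We replace the $O_d$ by nearby orthogonal matrices $\tilde O_d$, in one block of $2T$ layers at a time.

Let $z$ be the image of $x$ under the matrices already chosen. It is independent of the current block. For $1\le d\le T$, define
$$Y_d=O_d\cdots O_1,\qquad u=Y_Tz,\qquad Q_d=O_{T+d}\cdots O_{T+1},\qquad \omega_d=Q_du,$$
and let $Y_0=I$. The $Q_d$ are independent Haar matrices, independent of $u$. Stack them into $Q\in\mathbb R^{Tn\times n}$ and take $A$ as in Lemma 2(b). Then
$$\|Q_Au\|=\|\omega_A\|\le C\kappa^{3/2}/T\le1/2.$$

Condition on $u$ and $\omega$. We can write $Q_d^\top=u\omega_d^\top+U_dV_d$. Here $V_d$ is fixed, annihilates $\omega_d$ and maps $\omega_d^\perp$ isometrically onto $u^\perp$, and the $U_d$ are independent Haar matrices on $u^\perp$. For a unit vector $a$ supported on $A$, put $Va=(V_da_d)_d$. Then
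$$\|Q^\top a\|^2\ge\sum_d\|V_da_d\|^2+2Z(Va,Va)\ge\tfrac34+2Z(Va,Va).$$
Apply Lemma 3 with $t=1/8$ on a net of size $9^{\kappa n}$. With probability at least $1-Ce^{-cn}$, the right side is at least $1/4$ for all such $a$.

Hence some $v$ with $\|v\|\le2\|Q_Au\|$ satisfies $Q_A(u-v)=0$. For small $\kappa$, the unit vector $u'=(u-v)/\|u-v\|$ makes an angle of at most $1/(4T)$ with $u$.

Let $\Xi$ be a plane rotation, through an angle of at most $1/(4T^2)$, whose $T$-th power sends $z$ to $Y_T^\top u'$. Put $\tilde O_d=Y_d\Xi Y_{d-1}^\top$ for $d\le T$, and $\tilde O_d=O_d$ for $d>T$. Then $\|\tilde O_d-O_d\|\le\tau/4$, and the state after $T$ layers is $u'$. Since $Q_Au'=0$, at least $Tk\ge\kappa n/2$ coordinates of the next $T$ states vanish.

The weights $W_d=L^\top\tilde O_dL_{d-1}$ lie in $\mathcal B_{\tau/2}$. By (2), their pre-activations are $L^\top w_d$, where $w_d=\tilde O_d\cdots\tilde O_1x$ in the global numbering. At each zero coordinate of $w_d$, switch on both corresponding gates. Then $\Lambda_d=LS_d'L^\top$ is diagonal, with entry $2$ at these coordinates and $1$ elsewhere, and
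$$LS_D'W_D\cdots S_1'W_1=\Lambda_D\tilde O_D\cdots\Lambda_1\tilde O_1.$$
This $n\times n$ matrix has determinant of modulus at least $2^{(\kappa n/2)\lfloor D/(2T)\rfloor}$. Its norm is at least the $n$-th root of that number. Lemma 1 and $\|L\|=\sqrt2$ give (i).

### A.2 The upper bounds

Let $W_d=W_d^0+\Delta_d$ with $\|\Delta_d\|\le\tau\le1/8$, and take any nonzero input. Put
$$z_d=L_dh_d,\qquad w_d=O_dz_{d-1},\qquad \xi_d=\Delta_dh_{d-1},\qquad\zeta_d=z_d-w_d.$$
Then $g_d=L^\top w_d+\xi_d$. By (2), $\|\zeta_d\|\le\sqrt2\|\xi_d\|$ and $\|h_d\|\le\|z_{d-1}\|+\|\xi_d\|$. Induction gives

$$
\|h_d\|\le2\|z_d\|,\qquad\|\xi_d\|\le2\tau\|z_{d-1}\|,\qquad\|\zeta_d\|\le3\tau\|z_{d-1}\|. \tag{3}
$$

The diagonal matrix $\Lambda_d=LS_dL^\top$ has entries in $\{0,1,2\}$. Call $(d,j)$ a *defect* if its $j$-th entry is not $1$. At a defect, $|w_{d,j}|\le\max(|\xi_{d,j}|,|\xi_{d,n+j}|)$.

Consider a block of $T\ge2$ layers with $\tau T\le c$. Now let $Q_d=O_d\cdots O_1$ and $Q_0=I$, and stack $Q_1,\dots,Q_T$ into $Q$. Write $QQ^\top=I+\Gamma+\Gamma^\top$, where $\Gamma$ is strictly lower block triangular.

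Let $s_0=\lfloor cn/\log T\rfloor$. Apply Lemma 3 to $\binom{Tn}{s_0}81^{s_0}$ pairs of net points. With probability at least $1-Ce^{-cn}$,

$$
\|\Gamma_{A,A}\|\le\tfrac14\quad\text{and}\quad\|Q_A\|^2\le\tfrac32\qquad\text{whenever }|A|\le s_0. \tag{4}
$$

Splitting a larger set gives $\|Q_A\|\le2\sqrt{|A|/s_0}$.

**Few defects imply a bounded Jacobian.** Suppose that layers $i,\dots,j$ of the block have a defect set $A$ with $|A|\le s_0$. Start from a unit vector $t_{i-1}$, and put
$$t_d=S_dW_dt_{d-1},\qquad r_d=Q_d^\top L_dt_d,\qquad H=\max_{i-1\le d\le j}\|t_d\|.$$
Then
$$r_d=r_{d-1}+Q_d^\top e_d+\eta_d,\qquad e_d=(\Lambda_d-I)Q_dr_{d-1},\qquad\|\eta_d\|\le2\tau H.$$
The vector $e$ is supported on $A$, and
$$Q_dr_{d-1}=Q_dr_{i-1}+(\Gamma e)_d+\sum_{i\le l<d}Q_d\eta_l.$$
With $Y=\sqrt2+2\tau TH$, (4) yields $\|e\|\le2Y+\|e\|/4$. Thus $\|e\|\le3Y$ and $\|r_d\|\le7Y$. Since $\|t_d\|\le\sqrt2\|r_{d-1}\|+\tau H$, we get $H\le C+C\tau TH$. Therefore $H\le C$.

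**Counting defects.** Rescale the input so that the state $z$ entering the block has norm one. We have $w_d=Q_d\big(z+\sum_{l<d}Q_l^\top\zeta_l\big)$. By (3), every nonempty set $A$ of defects satisfies

$$
\|Q_Az\|\le\|w_A\|+\|Q_A\|\sum_l\|\zeta_l\|\le C\tau T\|Q_A\|. \tag{5}
$$

For (iii), take $T=D$ and $z=x$. If there were $s_0$ defects, then Lemma 2(a), (4) and (5) would give $c(\log D)^{-3/2}/D\le C\tau D$. The assumption on $\tau$ rules this out, so all Jacobians are bounded by $C$.

For (ii), take $T=\lfloor\tau^{-1/2}\rfloor$ and $s=\lceil Mn\log T\rceil$, where $M$ is a large constant. We claim that the block has fewer than $s$ defects, for all inputs and all weights in the ball. This is trivial if $s>Tn$.

Otherwise, apply Lemma 2(a) at every point of a $1/T$-net of the sphere. The failure probability is at most $(3T)^n2^{-s}\le e^{-n}$. By (5) and $\tau T\le1/T$, a set $A$ of $s$ defects would give
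$$c(M\log T)^{3/2}\le T\|Q_Az\|+\|Q_A\|\le C\|Q_A\|\le C\sqrt M\log T.$$
This is false for large $M$, which proves the claim.

Partition any interval of the block greedily. Extend a piece until the next layer would bring its number of defects above $s_0$, and make that layer a piece of its own. There are at most $2s/s_0+1\le C\log^2T$ pieces. Each has Jacobian norm at most $C$, because a single layer has norm at most $3$. Multiplying over the pieces and the $\lceil D/T\rceil$ blocks proves (ii). ∎

## B Proof of Corollary 1

We use the parameter counting argument of [11], with the range of the loss bounded by (3). Subtracting $\ell(0,y_i)$ does not change the ERC. It leaves values of modulus at most $\alpha=2Re^{3\tau D}/\gamma$.

All layers have norm at most $3$. So the loss is $D3^D\alpha$-Lipschitz in $\mathcal W$ for the norm $\max_d\|W_d\|$. The covering number at scale $t\alpha$ is therefore at most $(3D3^D/t)^{Dp^2}$ for $0<t\le1$. Dudley's integral [15, Section 8.1] gives $\mathcal R_m\le C\alpha Dp/\sqrt m$.

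For the lower bound, both $\mathcal W^0$ and $(1+\tau/2)\mathcal W^0$ lie in $\mathcal B_\tau$. Their losses on the sample are the constants $R/\gamma$ and $(1+\tau/2)^DR/\gamma$. The claim follows from $\mathbb E|\sum_i\epsilon_i|\ge c\sqrt m$. ∎

## C Proof of Theorem 2

In this appendix, $g_d,h_d,S_d$ refer to the unperturbed network. For $T$ layers, let $K$ be the strictly lower block triangular matrix with blocks
$$K_{d,i}=W_d^0S_{d-1}W_{d-1}^0\cdots S_{i+1}W_{i+1}^0,\qquad0\le i<d\le T.$$
In a subscript of $K$, a layer index stands for all coordinates of that layer.

**Lemma 4.** *Let $T\ge2$, $p\ge CT^2\log T$ and $s_0=\lfloor cp/(T\log T)\rfloor$. With probability at least $1-Ce^{-cp/T^2}$, the following hold for all layers $d,i$ and all sets $A,B$ of at most $s_0$ coordinates.*

*(a) $\|W_d^0\|\le3$ and $\frac12\le\|h_d\|\le2$.*

*(b) $\|K_{A,B}\|\le2/\sqrt T$.*

*(c) $\|K_{d,B}\|\le2$, $\|K_{A,i}\|\le2$ and $\|K_{d,i}\|\le C\sqrt T$.*

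*(d) $\|K_{A,i}K_{A,i}^\top-2I\|\le\frac14$ if $A$ lies in the layers after $i$.*

*Proof.* The bound on $\|W_d^0\|$ is standard. Each ratio $\|h_d\|^2/\|h_{d-1}\|^2$ is an average of $p$ independent subexponential variables of mean one. It lies within $1/(10T)$ of one, except with probability $2e^{-cp/T^2}$. This gives (a).

To decouple the gates from the weights, we use the sign symmetry of [8]. Write $W_d^0=\Sigma_dX_d\Sigma_{d-1}$, where the $X_d$ are Gaussian, $\Sigma_0=I$, and the other $\Sigma_d$ are independent uniform diagonal sign matrices. Given all the $X_i$ and the earlier signs, the gates of layer $d$ are independent fair bits. The exception is when $h_{d-1}=0$, which happens for some $d$ with probability at most $T2^{-p}$.

The signs cancel inside $K_{d,i}$, and the outer signs do not affect (b)–(d). We may therefore assume that the gates are fair bits independent of the weights. Condition on gates with $|2\,{\rm tr}\,S_d/p-1|\le1/(400T)$ for all $d$.

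Fix a unit vector $e=(e_0,\dots,e_T)$. Put $a_0=e_0$ and $a_d=S_d(Ke)_d+e_d$. Then
$$(Ke)_d=W_d^0a_{d-1}=\|a_{d-1}\|\phi_d,$$
where the $\phi_d\sim N(0,2I/p)$ are independent. Moreover,
$$\|a_d\|^2-\sum_{i\le d}\|e_i\|^2=\sum_{i=1}^d\Big[\|a_{i-1}\|^2\big(\|S_i\phi_i\|^2-1\big)+2\|a_{i-1}\|\langle S_i\phi_i,e_i\rangle\Big].$$

Stop when $\|a_d\|>2$. The total conditional mean of the right side is at most $1/100$ in modulus. After centering, each term of the first kind has conditional moment generating function at most $e^{C\lambda^2/p}$ for $|\lambda|\le cp$. The terms of the second kind are conditionally Gaussian, with total variance at most $C/p$.

So, except with probability $CTe^{-cp/T}$, the right side stays within $1/20$ of zero and stopping never occurs. With the same failure probability, $\big|\|\phi_d\|^2-2\big|\le1/100$ for all $d$, and hence

$$
\Big|\|(Ke)_d\|^2-2\sum_{i<d}\|e_i\|^2\Big|\le\tfrac18\qquad\text{for all }d. \tag{6}
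$$

The same argument applies to $K^\top$, with the layers in reverse order.

For another fixed unit vector $u$, we have $u^\top Ke=\sum_d\|a_{d-1}\|\langle u_d,\phi_d\rangle$. The stopped sum has variance proxy $8/p$. Thus $|u^\top Ke|\le T^{-1/2}$, except with probability $CTe^{-cp/T}$.

A union bound over all supports of size $s_0$ and their nets proves (b), (d) and the first two bounds in (c). For the last bound, split layer $i$ into $O(T)$ fixed groups of at most $cp/T$ coordinates. By (6) and a net, each group of columns of $K_{d,i}$ has norm at most $2$. ∎

We now prove the theorem. For $D<64$ it follows from (a). Otherwise, apply Lemma 4 with $T=D$, and let $M=\lfloor\sqrt D/8\rfloor$ and $s=Ms_0$. Splitting a set $A$ with $|A|\le s$ into $M$ parts gives

$$
\|K_{A,A}\|\le\tfrac14,\qquad\|K_{d,A}\|\le D^{1/4},\qquad\|K_{A,i}\|\le D^{1/4}. \tag{7}
$$

Let $W_d=W_d^0+\Delta_d$ define a network in $\mathcal B_\tau$, and mark its quantities with primes. Put
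$$y=g'-g,\qquad \xi_d=\Delta_dh'_{d-1},\qquad e_d=(S_d'-S_d)g_d'.$$
Then $y_{d+1}=W_{d+1}^0(S_dy_d+e_d)+\xi_{d+1}$. Writing $S\xi=(S_d\xi_d)_d$, this reads

$$
y=\xi+K(S\xi+e). \tag{8}
$$

Call a coordinate a *flip* if its gate has changed. The vector $e$ is supported on the flips, and at a flip both $|e|$ and $|g|$ are at most $|y|$.

Suppose there are at least $s$ flips. Let $A$ consist of the first $s$ of them, ordered by layer. Let $d_*$ be the last layer that $A$ meets, and put $H=\max_{d<d_*}\|h_d'\|$. Since $K$ is strictly triangular, $Ke$ depends only on $e_A$ in the layers $d\le d_*$. By (7), (8) and Lemma 4(c),

$$
\|y_A\|\le C\tau HD^{5/4}+\tfrac14\|y_A\|,\qquad \|y_d\|\le C\tau HD^{3/2}+D^{1/4}\|y_A\|\quad(d\le d_*). \tag{9}
$$

Thus $H\le2+C\tau HD^{3/2}$, so $H\le4$ and $\|g_A\|\le\|y_A\|\le C\tau D^{5/4}$.

On the other hand, the directions of the $g_d$ are independent and uniform, and $\|g_d\|\ge\frac12$. Lemma 2(a) gives $\|g_A\|\ge cD^{-7/4}(\log D)^{-3/2}$. This contradicts the assumption on $\tau$. So the set $A$ of all flips has fewer than $s$ elements.

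Finally, start from a unit vector $t_{i-1}$, and put $y_d=W_dt_{d-1}$ and $t_d=S_d'y_d$ for $d\ge i$. Redefine
$$\xi_d=\Delta_dt_{d-1},\qquad e_d=(S_d'-S_d)y_d,\qquad H=\max_d\|t_d\|.$$
Equation (8) now holds with the additional term $K_{\cdot,i-1}t_{i-1}$. This adds $D^{1/4}$ to the first bound in (9) and $C\sqrt D$ to the second, and both now apply to all layers. Hence $H\le C\sqrt D+C\tau HD^{3/2}$, which gives $H\le C\sqrt D$. ∎

## D Proof of Theorem 3

Let $T\ge2$ be the least integer with $C_1T^{-7/2}(\log T)^{-3/2}\le\tau$. Take $s_0$ from Lemma 4 for $2T$ layers, and put $k=\lfloor\kappa s_0/T\rfloor$ and $\delta=k/p$. We choose the constant $\kappa$ small, then $C_1$ large, and then assume that $\tau$ is small. Thus
$$\delta\asymp\frac1{T^2\log T}\asymp\frac{\tau^{4/7}}{\log^{1/7}(1/\tau)}.$$
We may assume $p\ge\tau^{-3}$. The events discarded below have total probability at most $D\tau^{-C}\exp(-c\tau^2p/\log(1/\tau))$, which is within the claimed bound.

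### D.1 Making pre-activations vanish

We treat one block of $2T$ layers at a time. Its input is the output constructed for the previous block, which is independent of its weights. Normalize this input, and let $g,h,S,K$ be the unperturbed quantities of the block.

Let $A$ consist of the $k$ coordinates of smallest modulus in each of $g_{T+1},\dots,g_{2T}$. By Lemmas 2(b) and 4(a),

$$
\|g_A\|\le C\sqrt T\,\delta^{3/2}\le C\kappa^{3/2}(s_0/p)^{3/2}/T. \tag{10}
$$

For $\nu\in\mathbb R^A$ with $\|\nu\|\le2\|g_A\|$, put $\eta_d=K_{A,d}^\top\nu/(2T)$ for $1\le d\le T$, and $\eta_d=0$ otherwise. Then $\|\eta_d\|\le\|\nu\|/T$. Define
$$g_1'=g_1,\qquad g'_{d+1}=W_{d+1}^0\big(\sigma(g_d')+\eta_d\big),\qquad e_d=\sigma(g_d')-S_dg_d'.$$
As in (8), $y=g'-g$ equals $K(\eta+e)$. Lemma 4(d) gives

$$
g_A'(\nu)=g_A+\Psi\nu+(Ke(\nu))_A,\qquad \Psi=\frac1{2T}\sum_{d=1}^TK_{A,d}K_{A,d}^\top,\qquad\|\Psi-I\|\le\tfrac18. \tag{11}
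$$

Since $T$ is large, the bound in Lemma 4(b) is at most $1/8$.

There are fewer than $\lfloor s_0/2\rfloor$ flips. Otherwise, let $B$ consist of the first $\lfloor s_0/2\rfloor$ of them. Then $\|y_B\|\le2\|\nu\|+\|y_B\|/8$, so $\|g_B\|\le\|y_B\|\le6\|g_A\|$. For small $\kappa$, this contradicts (10) and Lemma 2(a).

Now compare two vectors $\nu,\bar\nu$, and let $B$ be the union of their flip sets. Each coordinate of $e$ is a $1$-Lipschitz function of the same coordinate of $y$. Therefore
$$\|e-\bar e\|\le\|(y-\bar y)_B\|\le2\|\nu-\bar\nu\|+\tfrac18\|e-\bar e\|,$$
and so $\|e-\bar e\|\le3\|\nu-\bar\nu\|$.

By (11), the map $\nu\mapsto\nu-g_A'(\nu)$ is $\frac12$-Lipschitz. It sends $0$ to $-g_A$, so it preserves the ball of radius $2\|g_A\|$. After $\lceil\log_2T\rceil$ iterations from $0$, we have $\|g_A'\|\le\|g_A\|/T$.

Obtain $\hat g$ from this $g'$ by setting the coordinates in $A$ to zero. Put $\hat h_d=\sigma(\hat g_d)$, and let $\hat h_0$ be the input of the block. Lemma 4(c) gives $\|y_d\|\le C\sqrt T\|\nu\|\le\frac18$, so $\|\hat h_d\|\ge\frac14$. Consequently,

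$$
\|\hat g_d-W_d^0\hat h_{d-1}\|\le C\|g_A\|/T\le\tfrac\tau4\|\hat h_{d-1}\|. \tag{12}
$$

Undo the normalization and continue with the next block. The inequality between the two ends of (12) is unaffected by scaling.

From now on we number the layers globally. Let $\hat S_d$ be the gates of $\hat g_d$, and let $A_d$ be the part of $A$ in layer $d$. Thus $|A_d|=k$ in the second half of each block, and $\hat S_d$ vanishes on $A_d$.

By Hoeffding's inequality, we may assume that each unperturbed layer has at least $p/2-\delta p$ open gates. Each block has at most $s_0+Tk\le C\delta Tp$ changed gates. Hence

$$
\varepsilon_d:=\delta+\big(1-2\,{\rm tr}\,\hat S_d/p\big)_+\quad\text{satisfies}\quad\sum_{d\in\text{block}}\varepsilon_d\le\varepsilon:=C\delta T. \tag{13}
$$

### D.2 Recovering independence

The construction accesses each $W_d^0$ through at most $q=C\log T$ adaptively chosen products $W_d^0v$ or $(W_d^0)^\top u$. Indeed, each iteration uses one backward and one forward pass. Include $\hat h_{d-1}$ among the vectors $v$. Let $V_d$ and $U_d$ be the spans of the vectors $v$ and $u$, respectively.

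We use Gaussian conditioning, as in [4]. Given the results of all these products, the matrices $P_{U_d^\perp}W_d^0P_{V_d^\perp}$ are independent and have the law they would have for fixed subspaces. This follows by induction, since each product reveals an orthogonal projection of a Gaussian vector.

Fill in the remaining components with fresh Gaussians. We obtain matrices $X_d$ with independent $N(0,2/p)$ entries, independent of the results, such that

$$
P_{U_d^\perp}(W_d^0-X_d)P_{V_d^\perp}=0. \tag{14}
$$

Condition on results that satisfy (13). This fixes $\hat S_d$, $A_d$, $U_d$ and $F_d=V_d+(W_d^0)^\top U_d$. Both subspaces have dimension at most $q$.

### D.3 Choosing the gates

We first run a backward pass through the $X_d$. Draw $b_D\sim N(0,2I/p)$ and put
$$\beta_d=\|\hat S_db_d\|,\qquad u_d=\hat S_db_d/\beta_d,\qquad b_{d-1}=X_d^\top u_d.$$
The $b_d$ are independent $N(0,2I/p)$ vectors. Given all of them,
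$$X_d=u_db_{d-1}^\top+(I-u_du_d^\top)X_d',$$
where the $X_d'$ are fresh Gaussian matrices.

Next we run a forward pass from $a_0=b_0/\|b_0\|$. Write $N_d=\|a_d\|$ and $\rho_d=\langle b_d,a_d\rangle$. Let $\phi_d=X_d'a_{d-1}/N_{d-1}$. Let $E_d$ be the diagonal matrix that selects those $j\in A_d$ with $b_{d,j}\phi_{d,j}>0$. Define $a_d=(\hat S_d+E_d)X_da_{d-1}$.

The $\phi_d$ are independent $N(0,2I/p)$ vectors, independent of the $b_d$. Since $\hat S_du_d=u_d$ and $E_du_d=0$,

$$
\begin{aligned}
X_da_{d-1}&=\rho_{d-1}u_d+N_{d-1}(I-u_du_d^\top)\phi_d,\\
a_d&=\rho_{d-1}u_d+N_{d-1}(\hat S_d-u_du_d^\top+E_d)\phi_d.
\end{aligned} \tag{15}
$$

This gives the exact recursion

$$
\rho_d=\beta_d\rho_{d-1}+\alpha_dN_{d-1},\qquad N_d^2=\rho_{d-1}^2+\chi_dN_{d-1}^2, \tag{16}
$$

where
$$\alpha_d=\sum_{j\in A_d}(b_{d,j}\phi_{d,j})_+,\qquad \chi_d=\|(\hat S_d-u_du_d^\top)\phi_d\|^2+\|E_d\phi_d\|^2.$$

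Each summand of $\alpha_d$ has mean $2/(\pi p)$. By Bernstein's inequality, we may assume that $\alpha_d\ge\delta/2$ in the second half of every block. We may likewise assume that $\beta_d,\chi_d\ge1-\varepsilon_d$ and $1\le\|b_d\|,\|\phi_d\|\le2$ for all $d$.

Suppose a block starts with values $\rho,N\ge0$. By (13) and (16), we have $\rho_d\ge(1-\varepsilon)\rho$ and $N_d^2\ge(1-\varepsilon)N^2$ throughout the block. Since $\varepsilon\le\frac12$, its final values satisfy
$$\rho'\ge(1-\varepsilon)\rho+\tfrac18\delta TN,\qquad N'^2\ge(1-\varepsilon)N^2+\tfrac18T\rho^2.$$

Put $\theta=\delta^{1/3}$. For small $\tau$, we have $T\theta^2\le1$ and $\varepsilon\le T\theta^2/16$. So if $\rho\ge\theta\mu$ and $N\ge\mu$ at the start of a block, the same inequalities hold at its end with $\mu(1+T\theta^2/40)$ in place of $\mu$. They hold initially with $\mu=1$, and an incomplete last block loses at most a factor $2$. We conclude that

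$$
N_D\ge c\exp\big(c\,\delta^{2/3}D\big). \tag{17}
$$

### D.4 Returning to the original weights

We have $\rho_d\le2N_d$, $N_d\ge N_{d-1}/2$ and $\beta_d\ge\frac12$. By (15), both $a_{d-1}/N_{d-1}$ and $X_da_{d-1}/N_{d-1}$ are therefore linear combinations, with bounded coefficients, of
$$b_0,\qquad \hat S_ib_i,\qquad \phi_i,\qquad\hat S_i\phi_i,\qquad E_i\phi_i\qquad(i\in\{d-1,d\}).$$
Each of these vectors has independent symmetric coordinates with subgaussian norm $O(p^{-1/2})$. Test them against orthonormal bases of the fixed spaces $F_d$ and $U_d$. Except with probability $Cqe^{-c\tau^2p/q}$,

$$
\|P_{F_d}a_{d-1}\|+\|P_{U_d}X_da_{d-1}\|\le\tau N_{d-1}/40. \tag{18}
$$

We may also assume $\|W_d^0\|,\|X_d\|\le3$. Since $(W_d^0)^\top U_d\subset F_d$, we have $\|P_{U_d}W_d^0a_{d-1}\|\le3\|P_{F_d}a_{d-1}\|$. Then (14) and (18) give

$$
\|(X_d-W_d^0)a_{d-1}\|\le\|P_{U_d}X_da_{d-1}\|+\|P_{U_d}W_d^0a_{d-1}\|+6\|P_{V_d}a_{d-1}\|\le\tfrac\tau4N_{d-1}. \tag{19}
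$$

Because $\hat h_{d-1}\in F_d$, (18) also shows that the cosine of the angle between $\hat h_{d-1}$ and $a_{d-1}$ has modulus at most $\frac12$. By (12) and (19), there is a matrix $\Delta_d$, of rank at most two and norm at most $\tau/2$, such that $W_d=W_d^0+\Delta_d$ satisfies
$$W_d\hat h_{d-1}=\hat g_d,\qquad W_da_{d-1}=X_da_{d-1}.$$

This network lies in $\mathcal B_{\tau/2}$ and has pre-activations $\hat g_d$. The gates $S_d'=\hat S_d+E_d$ differ from its own only at zero pre-activations, and
$$S_D'W_D\cdots S_1'W_1a_0=a_D.$$
Lemma 1, (17) and the value of $\delta$ prove the theorem. ∎
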